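\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\av}{av}

\title{On Primal--Dual Tracking of Slow Solutions\\ of Rapidly Varying Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider equality-constrained problems whose primal--dual solution moves slowly while the objective changes arbitrarily fast. The objective is $L$-smooth, and is $\mu$-strongly convex only along the constraints. First, we find a sharp threshold for the two-time-scale flow of Vaquero and Cort\'es. A proximal gain above $L$ stabilizes every frozen quadratic problem, but with any gain below $L^2/\mu$ the flow can diverge from a motionless minimizer, whatever the time scales. We then show that reversing the inner loop, so that the fast primal variable moves uphill, removes the threshold: one tuning works for all $\mu$. Finally, a sampled version of the reversed scheme is optimal, up to a universal constant, among deterministic methods that evaluate each objective once. The optimal error is of order $\delta\chi\kappa\log(2+\kappa/\chi)$, where $\delta$ is the drift of the solution, $\kappa=L/\mu$, and $\chi$ is the condition number of the constraints. For convex objectives it is of order $\delta\chi\kappa$, so the logarithm is the exact price of nonconvexity.
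\end{abstract}

\section{Introduction}

\paragraph{Problem and motivation.}
The data of an optimization problem can change much faster than its solution. The traffic controller of Vaquero and Cort\'es~\cite{VC} suggests how. At each cycle it fits a new surrogate objective to simulations of feasible timing plans. Those simulations do not determine the surrogate off the feasible set. Two successive surrogates may therefore have almost the same solution and very different curvature at infeasible points, which a primal--dual flow does visit.

\paragraph{Convex and nonconvex tracking bounds measure different speeds.}
For strongly convex--strongly concave saddle functions, the bound in \cite[Section~5]{VC} depends on time variation only through the speed of the saddle point. For nonconvex problems, \cite[Section~7]{VC} adds a proximal term with a moving center. The resulting bound also contains the speed of the solutions of all nearby proximal subproblems, which can be large when the minimizer is at rest. We ask whether a slow solution is enough in the nonconvex case, and at what cost.

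\subsection{Statement of contributions}
We answer three questions.
\begin{itemize}
\item \emph{Does local convexification track every slowly moving solution?} Only with a gain much larger than convexification requires. The sharp threshold is $L^2/\mu$, whereas $L$ suffices to convexify (Theorem~\ref{th:threshold}). Below the threshold, the flow can diverge even though the objective is independent of time on the feasible set.

\item \emph{Can another flow do so with gains of order $L$?} Yes. The fast loop should make the Lagrangian concave and maximize it over the primal variable. The tuning does not involve $\mu$, and a time-scale ratio of $1/2$ suffices (Theorem~\ref{th:reversed}). The result is global for affine equality constraints and local for nonlinear ones.

\item \emph{What does nonconvexity cost the best algorithm?} For methods that take one gradient of each objective, we determine the optimal tracking error up to universal constants, for every degree of nonconvexity (Theorem~\ref{th:optimal}). The cost is a logarithmic factor. The method that attains the bound again has an ascending inner loop.
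\end{itemize}

\section{Related work}

\subsection{Saddle flows and nonconvex tracking}
Primal--dual flows originate in work collected in~\cite{AHU}. For strongly convex objectives, exponential stability is proved in~\cite{QL} and tracking bounds in~\cite{DCGRB}. We borrow from~\cite{QL} the use of averaged Hessians and of a primal--dual cross term in the Lyapunov function. Proximal convexification goes back to~\cite{Ber}, and moving centers also appear in smoothed descent--ascent~\cite{ZXSL}. The closest nonconvex tracking results are~\cite{TDBL,VC}. They give sufficient conditions for particular regularized methods.

Stable frozen systems can form an unstable periodic system, as the rotating example of Markus and Yamabe~\cite{MY} shows. Rotating quadratics destabilize the heavy-ball method~\cite{MBD}, and Baelde~\cite{Bae} finds parametric resonance in primal--dual learning when the two updates use different constraint sensitivities. Our unstable example has exact, fixed constraints, and its threshold is matched by a positive result.

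Two earlier ideas resemble our reversed loop. Sharpness-aware minimization~\cite{FKMN} evaluates the gradient after an ascent step, and the augmented Lagrangian of~\cite{DG} adds a squared stationarity residual. We know of no previous use of an ascending loop to obtain robustness to fast variation.

\subsection{Complexity of tracking and of affine constraints}
For unconstrained strongly convex objectives whose minimizer drifts by $\delta$ per step, Madden, Becker, and Dall'Anese~\cite{MBD} obtain the error $(\kappa+1)\delta/2$ for gradient descent. They also prove a lower bound of order $\sqrt\kappa\,\delta$, and attain it with a method that queries old objectives repeatedly. For a fixed strongly convex problem with affine constraints, order $\chi\sqrt\kappa$ matrix products per halving of the error is optimal~\cite{SBBLM,SCKR}. When only the average of the objectives in a consensus problem is convex, the method of~\cite{YLZZ} uses an additional logarithmic factor. We are not aware of an earlier lower bound showing that nonconvexity off the feasible set forces such a factor. Ours applies to tracking and makes no claim about fixed problems. We use Chebyshev filtering as in~\cite{SBBLM,SCKR} and the rotation argument of~\cite{Nem,OX}.

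\section{Notation and preliminaries}
Norms are Euclidean or spectral. The matrix $A\in\R^{n\times m}$, $0<n<m$, has its $n$ singular values in $[\sigma,\chi\sigma]$, where $\sigma>0$ and $\chi\ge2$. Vectors in $\ker A$ are called \emph{tangent}, and vectors in the range of $A^T$ are called \emph{normal}. Table~\ref{tab} lists the recurring symbols.

\begin{table}[h]
\centering\small
\caption{Recurring symbols.}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$P$, $N=I-P$ & Orthogonal projectors onto tangent and normal vectors.\\
$L$, $\mu$, $\kappa=L/\mu\ge2$ & Smoothness, tangential convexity, and their ratio.\\
$\rho\in[0,\kappa]$ & Degree of nonconvexity.\\
$\ell$, $k$ & Proximal center and proximal gain ($k=1/c$ in the flows).\\
$\epsilon_1,\epsilon_2$, $r=\epsilon_1/\epsilon_2$ & Inner and outer time scales, and their ratio.\\
$\delta$, $\delta_e$ & Speed of the solution and size of the disturbances.\\
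\bottomrule
\end{tabular}
\end{table}

\paragraph{Hessian classes.}
Define the convex sets
\[
\Hc=\{H=H^T:\norm H\le L,\ PHP\succeq\mu P\},\qquad
\Hc_\rho=\{H\in\Hc:H+\rho LN\succeq0\}.
\]
Thus $\Hc_0$ corresponds to convex objectives. The following quantitative form of Debreu's lemma~\cite{Deb} shows that $\Hc_\kappa=\Hc$.

\begin{lemma}[Convexifying penalty]\label{le:debreu}
If $H\in\Hc$ and $s\ge L^2/\mu$, then $H+sN\succeq\frac{s\mu-L^2}{L+s}I$.
\end{lemma}
\begin{proof}
Every vector lies in a plane spanned by a unit tangent vector and a unit normal vector. In this basis, the compression of $H$ has first diagonal entry at least $\mu$ and determinant at least $-L^2$. Adding $s$ to the second diagonal entry gives determinant at least $s\mu-L^2$ and largest eigenvalue in $(0,L+s]$.
\end{proof}

\paragraph{A sign-flip identity.}
For symmetric $H$,
\begin{equation}\label{eq:flip}
\ip{H(a+y)}{a-y}=a^THa-y^THy .
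\end{equation}
This cancellation of cross terms is familiar from saddle-point matrices~\cite{BGL}.

\section{Problem formulation and motivating questions}
Consider
\begin{equation}\label{eq:problem}
\min_x\ f_t(x)\qquad\text{subject to}\qquad Ax=b_t .
\end{equation}

\begin{assumption}[Convexity along the constraints]\label{as:curv}
Each $f_t$ is $C^2$ and $\nabla^2f_t(x)\in\Hc$ for all $x$. The map $t\mapsto\nabla f_t(x)$ is measurable.
\end{assumption}

Problem~\eqref{eq:problem} then has a unique KKT point $(\hat x_t,\hat p_t)$. Averaging the Hessian over a segment gives
\begin{equation}\label{eq:mean}
\nabla f_t(x)+A^T\hat p_t=H(x-\hat x_t)\qquad\text{for some }H=H(t,x)\in\Hc .
\end{equation}
If all Hessians lie in $\Hc_\rho$, so does $H$.

\begin{assumption}[Slow solution]\label{as:slow}
The curve $t\mapsto(\hat x_t,\hat p_t)$ is $\delta$-Lipschitz.
\end{assumption}

We first study the flow
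\begin{equation}\label{eq:flow}
\begin{aligned}
\epsilon_1\dot x&=-\nabla f_t(x)-A^Tp-\nu_1A^T(Ax-b_t)-(x-\ell)/c,\\
\epsilon_1\dot p&=Ax-b_t-\alpha^2p,\\
\epsilon_2\dot\ell&=(x-\ell)/c-\nu\ell,
\end{aligned}
\end{equation}
with $c>0$ and $\nu_1,\alpha,\nu\ge0$. For $\nu_1=0$ this is the two-time-scale flow of \cite[Section~7]{VC}. The $\nu_1$ term is the equality penalty of \cite[Section~6]{VC}. The vector field is globally Lipschitz in the state and locally bounded in $t$, so Carath\'eodory solutions exist for all time. Write the error as
\[
\zeta=(e,\pi,\lambda)=(x-\hat x_t,\ p-\hat p_t,\ \ell-\hat x_t).
\]

\begin{definition}[Tracking of slow solutions]
A flow \emph{tracks slow solutions} if there are $C,\gamma>0$, depending only on $L,\mu,\sigma,\chi,c,\nu_1,r$, with the following property. For every problem satisfying Assumptions~\ref{as:curv} and~\ref{as:slow}, and every measurable disturbance of norm at most $\delta_e$ added to the right-hand side, all solutions satisfy
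\begin{equation}\label{eq:track}
\norm{\zeta(t)}\le Ce^{-\gamma t/\epsilon_1}\norm{\zeta(0)}+\frac C\gamma(\epsilon_1\delta+\delta_e).
\end{equation}
\end{definition}

Primes will denote derivatives with respect to $\tau=t/\epsilon_1$. If $\alpha=\nu=0$ and $r\le1$, then \eqref{eq:mean} puts the error equation in the form
\[
\zeta'=J(H)\zeta+\Delta,\qquad \norm\Delta\le2(\epsilon_1\delta+\delta_e).
\]
Suppose that a quadratic form $V$ satisfies, along $\zeta'=J(H)\zeta$,
\begin{equation}\label{eq:lyap}
c_1\norm\zeta^2\le V\le c_2\norm\zeta^2,\qquad V'\le-2\gamma V\quad\text{for all }H\in\Hc,
\end{equation}
with positive constants. Along the full error equation we then have $(\sqrt V)'\le-\gamma\sqrt V+\sqrt{c_2}\norm\Delta$ almost everywhere. Hence \eqref{eq:track} holds with $C=2\sqrt{c_2/c_1}$.

\subsection{What frozen problems suggest}
For a fixed quadratic problem, any gain that convexifies the Lagrangian is sufficient.

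\begin{proposition}[Frozen stability]\label{pr:frozen}
Let $k=1/c>L$ and $\nu_1=\alpha=\nu=0$. Suppose that $s_0=rk$ satisfies $s_0(1+s_0/(k-L))<\mu\sigma^2/L^2$. Then \eqref{eq:flow} is exponentially stable for every time-independent quadratic problem with Hessian $H\in\Hc$.
\end{proposition}
\begin{proof}
Zero is not an eigenvalue of $J(H)$, because the KKT point is unique. Suppose that $s\ne0$ is an eigenvalue with $\operatorname{Re}s\ge0$. The $e$-component $v$ of an eigenvector is nonzero; normalize it. With $h=v^*Hv$ and $g=\norm{Av}^2$, elimination of $\pi$ and $\lambda$ gives
\[
s+h+\frac{ks}{s+s_0}+\frac gs=0 .
\]
If $g=0$, then $h\ge\mu$ and the left side has positive real part. If $g>0$, then
$s^3+(s_0+k+h)s^2+(s_0h+g)s+s_0g=0$.
Since $k+h>0$, this cubic is Hurwitz when $g>-s_0h(1+s_0/(k+h))$. That inequality follows from $h\ge-L$, from the bound $h\ge-L^2g/(\mu\sigma^2)$ given by Lemma~\ref{le:debreu}, and from the hypothesis. Both cases are contradictory.
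\end{proof}

\section{A sharp threshold for local convexification}

\begin{theorem}[Gain required to track slow solutions]\label{th:threshold}
Let $\Gamma=1/c+\nu_1\sigma^2$.
\begin{itemize}
\item[(i)] If $\Gamma>L^2/\mu$, there is $r_0>0$ such that \eqref{eq:flow}, with $\alpha=\nu=0$, tracks slow solutions whenever $r\le r_0$.
\item[(ii)] If $\Gamma<L^2/\mu$, there is $\alpha_0>0$ with the following property. For all $\alpha,\nu\in[0,\alpha_0]$ and all $\epsilon_1,\epsilon_2>0$, the flow \eqref{eq:flow} has an exponentially growing solution on some quadratic problem satisfying Assumption~\ref{as:curv}. This problem has three variables and is smooth and periodic in $t$. Its KKT point is always the origin, and its objective is independent of $t$ on the feasible set.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: dissipation above the threshold.}
Put $\tilde H=H+\nu_1A^TA$. The unforced error equation is
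\[
e'=-\tilde He-A^T\pi-k(e-\lambda),\qquad \pi'=Ae,\qquad \lambda'=rk(e-\lambda).
\]
Choose $0<k_1<k_2<k$ with $k_1+\nu_1\sigma^2>L^2/\mu$, and define $\Theta>0$ by $1/k_2+1/(\Theta\sigma^2)=1/k_1$. Cauchy--Schwarz gives $k_1\norm{Ne}^2\le k_2\norm{e-\lambda}^2+\Theta\norm{A\lambda}^2$. By Lemma~\ref{le:debreu}, there is $\gamma_1>0$, independent of $H$ and $r$, such that
\begin{equation}\label{eq:diss}
e^T\tilde He+k\norm{e-\lambda}^2+\Theta\norm{A\lambda}^2\ge\gamma_1(\norm e^2+\norm\lambda^2).
\end{equation}

\emph{Step 2: proof of (i).}
Let
\[
V=\frac12\Bigl(\norm e^2+\norm\pi^2+\frac{\norm\lambda^2}{r}\Bigr)
+\frac{\Theta}{2rk}\norm{A\lambda-rk\pi}^2+\varepsilon\ip{Ae}{\pi}.
\]
The first term has derivative $-e^T\tilde He-k\norm{e-\lambda}^2$. Since $(A\lambda-rk\pi)'=-rkA\lambda$, the second has derivative $-\Theta\norm{A\lambda}^2+\Theta rk\ip\pi{A\lambda}$. Young's inequality gives
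\begin{equation}\label{eq:cross}
\ip{Ae}{\pi}'\le-\tfrac12\sigma^2\norm\pi^2+C_1(\norm e^2+\norm\lambda^2),
\end{equation}
with $C_1$ independent of $H$ and $r$. Together with \eqref{eq:diss}, this yields
\[
V'\le-(\gamma_1-\varepsilon C_1)(\norm e^2+\norm\lambda^2)-\tfrac12\varepsilon\sigma^2\norm\pi^2+\Theta rk\chi\sigma\norm\pi\norm\lambda .
\]
Fix $\varepsilon=\min\{\gamma_1/(2C_1),1/(2\chi\sigma)\}$, which makes $V$ positive definite. For small $r$ the right side is negative definite, and \eqref{eq:lyap} holds.

\emph{Step 3: a rotating extension of a fixed problem.}
Write $x=(x_0,y)\in\R\times\mathbb C\cong\R^3$, and take $Ax=\sigma y$, $b_t=0$, and
\[
f_t(x)=\frac\mu2x_0^2+\beta x_0\operatorname{Re}(e^{-i\omega\tau}y)-\frac d2|y|^2,\qquad \tau=t/\epsilon_1 .
\]
Up to a rotation of the $y$-plane, the Hessian is
$\left[\begin{smallmatrix}\mu&\beta\\\beta&-d\end{smallmatrix}\right]\oplus[-d]$.
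It belongs to $\Hc$ for $|\beta|\le\beta_d$, where
\[
\beta_d^2=L^2-\mu^2\ \text{ if }d=\mu,\qquad \beta_d^2=L(L-\mu)\ \text{ if }d=0 .
\]
Let $s_0=r(k+\nu)$ and
\[
Z_0(z)=z+k-\frac{rk^2}{z+s_0},\qquad Z_1(z)=Z_0(z)+\nu_1\sigma^2+\frac{\sigma^2}{z+\alpha^2}.
\]
We seek a solution with $s>0$ of the form
\[
x_0=e^{s\tau},\quad y=y_0e^{(s+i\omega)\tau},\quad
p=\frac{\sigma y}{s+i\omega+\alpha^2},\quad
\ell=\Bigl(\frac{rkx_0}{s+s_0},\frac{rky}{s+i\omega+s_0}\Bigr).
\]
The equations for $p$ and $\ell$ hold automatically. The equation for $x$ reduces to $Z_0(s)+\mu+\beta\operatorname{Re}y_0=0$ and $(Z_1(s+i\omega)-d)y_0=-\beta$. It is therefore enough to solve
\begin{equation}\label{eq:resonance}
\beta^2\operatorname{Re}\frac1{Z_1(s+i\omega)-d}=\mu+Z_0(s).
\end{equation}

\emph{Step 4: proof of (ii).}
Fix $\omega_0>0$ with $2\omega_0^2+k\omega_0<\sigma^2$. Since $(\Gamma-\mu)\mu<L^2-\mu^2$, we can choose $\alpha_0\in(0,\mu)$ such that $\alpha_0^2\le\omega_0$ and
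\begin{equation}\label{eq:alpha0}
(\Gamma+\sigma^2\alpha_0^2/\omega_0^2-\mu)(\mu+\alpha_0)<L^2-\mu^2 .
\end{equation}
These choices do not involve $\epsilon_1$ or $\epsilon_2$. We have
\[
\frac{\operatorname{Im}Z_1(i\omega)}\omega=1+\frac{rk^2}{\omega^2+s_0^2}-\frac{\sigma^2}{\omega^2+\alpha^4}.
\]
Because $s_0\ge rk$, the middle term is at most $k/(2\omega)$. The expression is thus negative at $\omega_0$, and it tends to $1$ at infinity. Choose a zero $\omega>\omega_0$. Then $R=Z_1(i\omega)$ is real, and $0<\operatorname{Re}Z_0(i\omega)\le k$ gives
\[
0<R\le\Gamma+\sigma^2\alpha_0^2/\omega_0^2 .
\]
Take $d=\mu$ if $R>\mu$, and $d=0$ otherwise. In both cases
\[
\frac{\beta_d^2}{R-d}>\mu+\alpha_0\ge\mu+Z_0(0)>0 .
\]
The first inequality follows from \eqref{eq:alpha0} when $d=\mu$, and from $L(L-\mu)\ge2\mu^2$ when $d=0$. The others follow from $Z_0(0)=k\nu/(k+\nu)$. By continuity, \eqref{eq:resonance} has a solution $\beta\in(0,\beta_d)$ for every sufficiently small $s>0$.
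\end{proof}

\begin{remark}[Interpretation]
The rotating coupling drives the fast variable off the feasible set. Because that variable descends, its response subtracts $\beta^2/(R-d)$ from the curvature felt by the slow one. Further separation of the time scales does not reduce this loss. Nor does adding a multiple of $-A^T(A\ell-b_t)$ to the outer equation: this only increases $s_0$ inside $Z_1$, where we used only $s_0\ge rk$.

There is no conflict with~\cite{VC}, where the time scales are chosen after the rate of change of the data is known. The threshold is sharp over the class of matrices $A$; we do not claim that it is necessary for each individual $A$.
\end{remark}

\section{Tracking with a reversed inner loop}

We reverse the inner flow, keep the proximal term attractive, and apply the equality penalty to the center:
\begin{equation}\label{eq:reversed}
\begin{aligned}
\epsilon_1\dot x&=\nabla f_t(x)+A^Tp-(x-\ell)/c,\\
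\epsilon_1\dot p&=-(Ax-b_t),\\
\epsilon_2\dot\ell&=-(x-\ell)/c-\nu_1A^T(A\ell-b_t).
\end{aligned}
\end{equation}
The inner loop now maximizes $f_t(x)+p^T(Ax-b_t)-\norm{x-\ell}^2/(2c)$ over $x$, and the center moves away from $x$.

\begin{theorem}[Tracking with gains independent of $\mu$]\label{th:reversed}
Suppose that
\[
r<1,\qquad (1-r)^2/c>L,\qquad \nu_1\sigma^2>1/c .
\]
Then \eqref{eq:reversed} tracks slow solutions. Moreover, $C$ and $\gamma/\mu$ in \eqref{eq:track} can be chosen independently of $\mu$.
\end{theorem}

\begin{proof}
As for \eqref{eq:flow}, it suffices to verify \eqref{eq:lyap}. With $g=He+A^T\pi$, the unforced error equation is
\[
e'=g-k(e-\lambda),\qquad \pi'=-Ae,\qquad \lambda'=-rk(e-\lambda)-r\nu_1A^TA\lambda .
\]
Split $e=a+y$, where
\[
y=\frac{P(e-\lambda)}{1-r}+Ne,\qquad a=\frac{P(\lambda-re)}{1-r}\in\ker A .
\]
The map $\zeta\mapsto(a,y,\pi,N\lambda)$ is an invertible linear change of variables. Direct differentiation gives
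\[
(1-r)a'=-rPg,\qquad (1-r)Py'=Pg-k(1-r)^2Py .
\]
Define
\[
V_0=\frac12\Bigl(\frac{1-r}r\norm a^2+(1-r)\norm{Py}^2+\norm{Ny}^2+\norm\pi^2+\frac1r\norm{N\lambda}^2\Bigr).
\]
In its derivative, the two terms in $\ip\pi{Ae}$ cancel, and so do the two terms in $\ip{Ne}{N\lambda}$. Hence, by \eqref{eq:flip},
\begin{align*}
V_0'&=\ip{He}{y-a}-k(1-r)^2\norm{Py}^2-k\norm{Ny}^2+k\norm{N\lambda}^2-\nu_1\norm{A\lambda}^2\\
&\le-\mu\norm a^2-\bigl(k(1-r)^2-L\bigr)\norm y^2-(\nu_1\sigma^2-k)\norm{N\lambda}^2 .
\end{align*}
Since $\mu\le L$, this is at most $-\gamma_1\mu(\norm e^2+\norm\lambda^2)$, with $\gamma_1>0$ independent of $\mu$. The function $-\ip{Ae}\pi$ satisfies the bound in \eqref{eq:cross}, with a constant $C_1$ independent of $\mu$. Set
\[
V=V_0-\varepsilon\mu\ip{Ae}\pi ,
\]
where $\varepsilon>0$ is so small that $\varepsilon C_1\le\gamma_1/2$ and $\varepsilon L|\ip{Ae}\pi|\le V_0/2$. Then \eqref{eq:lyap} holds with $c_1$, $c_2$, and $\gamma/\mu$ independent of $\mu$.
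\end{proof}

\begin{remark}[Interpretation]
Reversal makes the coupling $a^THy$ cancel at every instant, so its rate of change is irrelevant. For example, $1/c=8L$, $\nu_1=16L/\sigma^2$, and $\epsilon_2=2\epsilon_1$ work for every $\mu$, with no regularization bias. With the same values, \eqref{eq:flow} can diverge as soon as $\kappa>24$.
\end{remark}

For nonlinear constraints $h_t(x)=0$, replace $Ax-b_t$ by $h_t(x)$ and $A^T$ by $\nabla h_t(x)$ in both flows. In the last line of \eqref{eq:reversed}, evaluate both at $\ell$.

\begin{corollary}[Nonlinear equality constraints]
Let $f_t,h_t$ be $C^2$ in $x$ and measurable in $t$, and let $(\hat x_t,\hat p_t)$ be a $\delta$-Lipschitz KKT curve. Suppose that $A_t=\nabla h_t(\hat x_t)^T$ is $\delta$-Lipschitz and has singular values in $[\sigma,\chi\sigma]$. On a ball of fixed radius about $\hat x_t$, suppose that $\nabla h_t$ is Lipschitz uniformly in $t$ and that $\nabla^2(f_t+\hat p_t^Th_t)$ lies in the class $\Hc$ defined by $A_t$. Then, under the parameter conditions of Theorem~\ref{th:threshold}(i) or Theorem~\ref{th:reversed}, the corresponding flow satisfies \eqref{eq:track} whenever $\norm{\zeta(0)}$, $\epsilon_1\delta$, and $\delta_e$ are sufficiently small.
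\end{corollary}
\begin{proof}
Within the ball, the error equation is the one already studied, with $A=A_t$ and an additional $O(\norm\zeta^2)$ remainder. The coefficients of $V$ are smooth functions of $A$, with derivatives bounded in terms of the parameters. Their motion adds $O(\epsilon_1\delta\norm\zeta^2)$ to $V'$. For small $\norm\zeta$ and $\epsilon_1\delta$, both additions are absorbed by replacing $\gamma$ with $\gamma/2$. For sufficiently small data, the resulting bound prevents a first exit from this neighborhood.
\end{proof}

\section{The optimal tracking error}

A flow can always be run faster, so a comparison of all methods needs a budget. Let $t=0,1,2,\dots$, and put $\hat w_t=A^T\hat p_t$. We consider problems \eqref{eq:problem}, in any dimension, with Hessians in $\Hc_\rho$ and
\[
\norm{\hat x_{t+1}-\hat x_t}\le\delta,\qquad \norm{\hat w_{t+1}-\hat w_t}\le L\delta,\qquad \hat x_0=\hat w_0=0 .
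\]

\begin{definition}[Running method]
A running method knows the dimensions and $L,\mu,\rho,\sigma,\chi,\delta$. At step $t$ it chooses an estimate $x_t$ and queries $y,\tilde y\in\R^m$ and $p\in\R^n$, as arbitrary deterministic functions of the earlier answers. It then receives $f_t(y)$, $\nabla f_t(y)$, $A\tilde y$, $A^Tp$, and $b_t$. The optimal tracking error is
\[
\mathcal E=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \sup_t\ \norm{x_t-\hat x_t}.
\]
\end{definition}

\begin{theorem}[Price of nonconvexity]\label{th:optimal}
There are universal constants $c_*,C_*>0$ such that, for all $\kappa\ge8000$, $\chi\ge2$, and $0\le\rho\le\kappa$,
\[
c_*\,\delta\chi\kappa\log\Bigl(2+\frac\rho\chi\Bigr)\le\mathcal E\le C_*\,\delta\chi\kappa\log\Bigl(2+\frac\rho\chi\Bigr).
\]
\end{theorem}

The choice $\rho=0$ gives the convex case, and $\rho=\kappa$ gives the whole class $\Hc$. We have not optimized the numerical constants. The next two subsections prove the two bounds. By scaling $f_t$ and the constraints, we assume $L=\sigma=1$, so that $\mu=1/\kappa$.

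\subsection{A sampled reversed method}
Set
\[
M=12\lceil\chi\rceil,\quad k=\max\Bigl\{32,\frac{3(1+\rho)}M\Bigr\},\quad \eta=\frac1{kM},\quad D=\Bigl\lceil\frac\chi2\log(16k)\Bigr\rceil .
\]
Then $k\le\kappa$ and $\eta(1+\rho)\le1/3$. Let $F$ be the Chebyshev polynomial of degree $D$ for $[1,\chi^2]$, normalized by $F(0)=1$. On that interval,
$|F|\le2\bigl(\frac{\chi-1}{\chi+1}\bigr)^D\le\frac1{8k}$. Thus
\[
G:=I-F(A^TA)=N-E,\qquad E=NEN=E^T,\qquad \norm E\le\frac1{8k}.
\]
The vector $G(x-\hat x_t)$ is a polynomial in $A^TA$ applied to $A^T(Ax-b_t)$. It can be computed in $2D$ steps without knowing $\hat x_t$.

The method stores a center $\ell$ and a normal vector $w$, both initially zero, and reports $\ell$ as its estimate. An epoch starting at time $t$ first makes $M$ proximal ascent steps from $\xi_0=0$:
\begin{equation}\label{eq:inner}
g_i=\nabla f_{t+i}(\ell+\xi_i)+w,\qquad \xi_{i+1}=\xi_i+\eta(g_i-k\xi_i),\qquad 0\le i<M .
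\end{equation}
A bar, or $\av$, denotes the average over $0\le i<M$. The epoch ends with
\begin{equation}\label{eq:outer}
\ell^+=\ell-\tfrac18\bar g-G\bigl(\ell-\tfrac18\bar g-\hat x_t\bigr),\qquad
w^+=w-\tfrac18G(\ell+\bar\xi-\hat x_t).
\end{equation}
Its length is $T=M+4D=O(\chi\log(2+\rho/\chi))$.

Write $a=P(\ell-\hat x_t)$, $v=N(\ell-\hat x_t)$, $u=w-\hat w_t$, and $y_i=v+\xi_i$. If the solution does not move, then \eqref{eq:mean} and \eqref{eq:outer} give, for some $H_i\in\Hc_\rho$,
\begin{equation}\label{eq:ideal}
\begin{gathered}
g_i=H_i(a+y_i)+u,\\
a^+=a-\tfrac18P\bar g,\qquad v^+=E\bigl(v-\tfrac18\bar g\bigr),\qquad u^+=u-\tfrac18G\bar y .
\end{gathered}
\end{equation}
On normal vectors, $G$ has spectrum in $[1/2,2]$. Let $G^{-1}$ be its inverse there, and put
\[
W(a,u)=\norm a^2+\ip u{G^{-1}u}.
\]

\begin{lemma}[Contraction over one epoch]\label{le:epoch}
For arbitrary $H_0,\dots,H_{M-1}\in\Hc_\rho$, the relations \eqref{eq:ideal} and the recursion for $\xi_i$ in \eqref{eq:inner} imply
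\[
W(a^+,u^+)+8k\norm{v^+}^2\le\Bigl(1-\frac1{1000\kappa}\Bigr)\bigl(W(a,u)+4k\norm v^2\bigr).
\]
\end{lemma}

\begin{proof}
Define
\[
h=\av a^TH_ia,\qquad S=\av\norm{\xi_i}^2+\norm{\xi_M}^2,\qquad Y=\av\norm{y_i}^2 .
\]
Then $h\ge\mu\norm a^2$ and $Y\le2\norm v^2+2S$. From $Na=0$, $0\preceq H_i+\rho N\preceq(1+\rho)I$, and $0\preceq PH_iP\preceq I$, we obtain
\begin{equation}\label{eq:coco}
\av\norm{H_ia}^2\le(1+\rho)h,\qquad \av\norm{PH_ia}^2\le h .
\end{equation}

\emph{Step 1: the inner loop.}
Summing the recursion gives $\bar g=k(\bar\xi+\xi_M)$, so
\begin{equation}\label{eq:fact1}
\norm{\bar g}^2\le2k^2S .
\end{equation}
The vector $g_i-k\xi_i$ is the sum of three terms: $H_ia$ minus its average, $H_iy_i$ minus its average, and $k(\bar\xi-\xi_i+\xi_M)$. Therefore
\[
\av\norm{g_i-k\xi_i}^2\le3\bigl((1+\rho)h+Y+k^2S\bigr).
\]
Summing the increments of $\norm{\xi_i}^2$, and using $\eta(1+\rho)\le1/3$ and $M\ge12$, gives
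\begin{equation}\label{eq:fact2}
\begin{aligned}
\av\ip{g_i}{\xi_i}&=k\av\norm{\xi_i}^2+\frac k2\norm{\xi_M}^2-\frac\eta2\av\norm{g_i-k\xi_i}^2\\
&\ge\frac38kS-\frac h2-\frac Y2 .
\end{aligned}
\end{equation}

\emph{Step 2: cancellation of the coupling.}
Apply \eqref{eq:flip} to $g_i-u=H_i(a+y_i)$ and use $\ip ua=0$. After averaging,
\[
\Xi:=\ip{\bar g}a+\ip u{\bar y}\ge h-Y+\ip{\bar g}v+\av\ip{g_i}{\xi_i}.
\]
By \eqref{eq:fact1}, $\ip{\bar g}v\ge-kS/8-4k\norm v^2$. With \eqref{eq:fact2}, this gives
\[
\Xi\ge\frac h2-\frac32Y+\frac{kS}4-4k\norm v^2 .
\]

\emph{Step 3: the outer update.}
We have $\norm{P\bar g}^2\le2h+2Y$ by \eqref{eq:coco}, and $\ip{\bar y}{G\bar y}\le2Y$. Since $k\ge32$,
\begin{align*}
W(a^+,u^+)-W(a,u)&=-\frac\Xi4+\frac{\norm{P\bar g}^2+\ip{\bar y}{G\bar y}}{64}\\
&\le-\frac h{16}+\frac Y2-\frac{kS}{16}+k\norm v^2
\le-\frac h{16}-\frac{kS}{32}+2k\norm v^2 .
\end{align*}
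The bound on $E$ and \eqref{eq:fact1} give $8k\norm{v^+}^2\le\norm v^2/(4k)+kS/128$. Hence
\begin{equation}\label{eq:decrease}
W(a^+,u^+)+8k\norm{v^+}^2\le W(a,u)+4k\norm v^2-\Bigl(\frac h{16}+\frac{kS}{64}+k\norm v^2\Bigr).
\end{equation}
Finally, $u=\bar g-\av H_i(a+y_i)$ implies $\norm u^2\le3(2k^2S+\norm a^2+Y)$. Using $k\le\kappa$, we get
\[
W(a,u)+4k\norm v^2\le7\norm a^2+13k^2S+5k\norm v^2\le1000\kappa\Bigl(\frac h{16}+\frac{kS}{64}+k\norm v^2\Bigr).
\]
Substitution in \eqref{eq:decrease} proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:optimal}]
When the solution moves, \eqref{eq:mean} gives $g_i=H_i(a+y_i)+u+\Delta_i$ with $\norm{\Delta_i}\le2T\delta$. Keep these matrices $H_i$ fixed, and compare with the recursion in which $\Delta_i=0$. Since
\[
\norm{(1-\eta k)I+\eta H_i}\le1-\eta(k-1),
\]
the two values of $\xi_i$ differ by at most $2T\delta/(k-1)\le T\delta$, and those of $g_i$ by at most $3T\delta$. The errors at the start of the next epoch, measured from $(\hat x_{t+T},\hat w_{t+T})$, thus differ from the vectors $a^+,v^+,u^+$ of \eqref{eq:ideal} by at most $2T\delta$ each.

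Let $V=W(a,u)+4k\norm v^2$ and $\varepsilon=1/(2000\kappa)$. Young's inequality and Lemma~\ref{le:epoch} yield
\begin{align*}
V_{\rm next}&\le(1+\varepsilon)W(a^+,u^+)+8k\norm{v^+}^2+\bigl(12(1+\varepsilon^{-1})+32k\bigr)T^2\delta^2\\
&\le(1-\varepsilon)V+O(\kappa T^2\delta^2).
\end{align*}
Initially $V=0$, so $V=O(\kappa^2T^2\delta^2)$ at the start of every epoch. During an epoch, the error is at most $\sqrt V+T\delta=O(\kappa T\delta)$.
\end{proof}

The same recursion gives this bound for the limit superior from any initial center.

\subsection{A matching lower bound}
We use objectives
\begin{equation}\label{eq:hard}
f_t(x)=\tfrac12x^TH_tx-x^TH_t\hat x_t,\qquad \hat x_t\in\ker A,\qquad b_t=0,
\end{equation}
whose multipliers are zero. The following standard reduction is proved in Appendix~\ref{app}.

\begin{lemma}[Reduction to subspaces]\label{le:rotate}
Consider an admissible problem of the form \eqref{eq:hard}. Let $\Xc_t\subset\R^m$ and $\Yc_t\subset\R^n$ be increasing subspaces such that, for $t<t_*$,
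\[
H_t\Xc_t+\R H_t\hat x_t+A^T\Yc_t\subset\Xc_{t+1},\qquad A\Xc_t\subset\Yc_{t+1}.
\]
Then $\mathcal E\ge\operatorname{dist}(\hat x_{t_*},\Xc_{t_*})$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:optimal}]
\emph{Step 1: constraints and target.}
Put $K=\lfloor\kappa/2000\rfloor\ge4$, $d_0=\lceil\chi/4\rceil$, and
\[
T_0=\begin{cases}d_0,&\rho<e^6\chi,\\[2pt]
\lfloor\frac\chi{12}\log(\rho/\chi)\rfloor,&\rho\ge e^6\chi .\end{cases}
\]
In both cases $T_0$ is at least a universal multiple of $\chi\log(2+\rho/\chi)$. Let $B=2d_0+T_0$ and $q=(\chi-1)/(\chi+1)$. For $\chi\ge2$,
\[
e^{-3/\chi}\le q\le e^{-2/\chi},\qquad 1-q^2\ge1/\chi .
\]
Define $A_0:\R^B\to\R^{B-1}$ by $(A_0x)_i=(x_{i+1}-qx_i)/(1-q)$. Gershgorin's theorem, applied to $A_0A_0^T$, places its singular values in $[1,\chi]$. Its kernel is spanned by the positive unit vector $\psi$ with $\psi_i=\psi_1q^{i-1}$. This vector satisfies
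\begin{equation}\label{eq:head}
\psi_1^2\ge\frac1\chi,\qquad \sum_{i\le d_0}\psi_i^2\ge1-q^{2d_0}\ge\frac12 .
\end{equation}
Let $A$ be the direct sum of $K$ copies of $A_0$, and let $\psi^{(j)}$ be the copy of $\psi$ in block $j$. Set
\[
\Psi=K^{-1/2}\sum_{j=1}^K\psi^{(j)},\qquad \hat x_t=\delta t\Psi\quad\text{for }0\le t\le t_*:=\lfloor K/2\rfloor T_0 .
\]
After $t_*$ the problem is frozen.

Write $t=(j-1)T_0+i$ with $0\le i<T_0$, and put $d=d_0+i$. Let $\Xc_t$ be spanned by all coordinates in blocks $1,\dots,j-1$ and the first $d$ coordinates of block $j$. Define $\Yc_t$ in the same way in the dual space. Let $\phi$ be coordinate vector $d+1$ of primal block $j$. Then
\[
A\Xc_t\subset\Yc_t,\qquad A^T\Yc_t\subset\Xc_t+\R\phi\subset\Xc_{t+1}.
\]
We shall construct $H_t\in\Hc_\rho$ that maps both $\Xc_t$ and $\Psi$ into $\Xc_t+\R\phi$.

\emph{Step 2: the case $\rho<e^6\chi$.}
Let $Q$ be the orthogonal projector onto $\Xc_t^\perp$. Put $z=Q\Psi/\norm{Q\Psi}$ and $H_t=I-zz^T$. Then $0\preceq H_t\preceq I$, the matrix $H_t$ fixes $\Xc_t$, and $H_t\Psi=\Psi-Q\Psi\in\Xc_t$.

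Let $m_*=\sum_{i>d}\psi_i^2$. Here $d\le2d_0-1\le\chi$ and $B-d\ge d_0$, so
\[
\tfrac12e^{-6}\le q^{2d}(1-q^{2(B-d)})\le m_*\le\tfrac12 .
\]
For a unit tangent vector $y$,
\[
y^TH_ty\ge\norm{Nz}^2\ge\norm{NQ\Psi}^2=\frac{m_*(1-m_*)}K\ge\frac1{4e^6K}\ge\mu .
\]
Thus $H_t\in\Hc_0\subset\Hc_\rho$.

\emph{Step 3: the case $\rho\ge e^6\chi$.}
Now $d\le\chi/4+T_0\le\frac\chi6\log(\rho/\chi)$. Hence $\vartheta=\psi_{d+1}$ satisfies
\[
\vartheta^2\ge e^{-6d/\chi}/\chi\ge1/\rho .
\]
Let $\Pi$ be the orthogonal projector onto $\Xc_t+\R\phi$. Put $Q=I-\Pi$, $z=Q\Psi/\norm{Q\Psi}$, and
\begin{equation}\label{eq:hardH}
H_t=\tfrac12\Pi+2\mu Q+\beta(\phi z^T+z\phi^T),\qquad \beta=-\frac{2\mu\sqrt K\,\norm{Q\Psi}}\vartheta .
\end{equation}
On $\Xc_t$, this matrix acts as $\frac12I$. Since $\ip\phi\Psi=\vartheta/\sqrt K$, the components of $H_t\Psi$ along $z$ cancel, and
\[
H_t\Psi=\tfrac12\Pi\Psi+\beta\norm{Q\Psi}\phi\in\Xc_t+\R\phi .
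\]
Also $|\beta|\le2\sqrt{K\rho}/\kappa\le1/2$, so $\norm{H_t}\le1$.

It remains to bound the curvature from below. Since $\beta^2/\mu\le4\mu K/\vartheta^2\le1/(32\vartheta^2)$, Young's inequality gives, for every $y$,
\[
y^TH_ty\ge\frac12\norm{\Pi y}^2+\mu\norm{Qy}^2-\frac{\ip\phi y^2}{32\vartheta^2}.
\]
Let $s=\ip{\psi^{(j)}}y$, so that block $j$ of $Py$ is $s\psi^{(j)}$. Then $\ip\phi y=\vartheta s+\ip\phi{Ny}$. By \eqref{eq:head}, $\norm{\Pi y}\ge|s|/2-\norm{Ny}$. Consequently,
\[
\frac{\ip\phi y^2}{\vartheta^2}\le\Bigl(2\norm{\Pi y}+\frac3\vartheta\norm{Ny}\Bigr)^2\le8\norm{\Pi y}^2+18\rho\norm{Ny}^2 .
\]
It follows that $y^TH_ty\ge\mu\norm y^2-\rho\norm{Ny}^2$, and hence $H_t\in\Hc_\rho$.

\emph{Step 4: conclusion.}
At time $t_*$, there are $\lceil K/2\rceil-1\ge K/4$ whole blocks orthogonal to $\Xc_{t_*}$. Lemma~\ref{le:rotate} gives
$\mathcal E\ge\frac12\delta t_*=\frac12\delta\lfloor K/2\rfloor T_0$,
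which is the required bound.
\end{proof}

\begin{remark}[Interpretation]
The indefinite term in \eqref{eq:hardH} hides the unexplored part of the solution by coupling it to the first coordinate that the method has not reached. The objective moves this coupling forward at every step. Along a block, the kernel vector decays geometrically, so the coupling must grow. It remains admissible for order $\chi\log(\rho/\chi)$ steps, and there are order $\kappa$ blocks.
\end{remark}

The logarithm depends on the objective changing between consecutive queries.

\begin{proposition}[A second gradient removes the logarithm]
Suppose that a method may evaluate $\nabla f_t$ twice in succession at step $t$. Then error $O(\delta\chi\kappa)$ is attainable for all parameters in Theorem~\ref{th:optimal}.
\end{proposition}
\begin{proof}
Take $k=32$, keep \eqref{eq:outer}, and replace \eqref{eq:inner} by
\[
\bar\xi=(\nabla f_t(\ell)+w)/k,\qquad \bar g=\nabla f_t(\ell+\bar\xi)+w .
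\]
Relations \eqref{eq:ideal} hold with a single term in each average. Smoothness gives $\norm{\bar g-k\bar\xi}\le\norm{\bar\xi}$. With $S=\norm{\bar\xi}^2$, we obtain \eqref{eq:fact1} and $\ip{\bar g}{\bar\xi}\ge(k-1)S$, which implies the inequality in \eqref{eq:fact2}. Steps 2 and 3 of Lemma~\ref{le:epoch} use no other property of the inner loop. The drift argument then applies with $T=O(\chi)$.
\end{proof}

\section{Conclusions}
A slowly moving solution of a regular equality-constrained problem can be tracked however fast its nonconvex objective changes. Local convexification needs gain $L^2/\mu$ to do so, while an ascending inner loop needs gains of order $L$. For running methods, nonconvexity multiplies the optimal error by a factor of order $\log(2+\kappa/\chi)$. The following cases are not covered:
\begin{itemize}
\item inequality constraints, in particular changes of the active set;
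\item constraint Jacobians that vary as fast as the objective;
\item lower bounds for randomized methods or in a fixed dimension.
\end{itemize}

\section*{AI-use disclosure}
This manuscript was written by an AI system. No result relies on numerical computation.

\appendix
\section{Reduction to subspaces}\label{app}
We adapt the rotation argument of~\cite{Nem,OX}.

\begin{proof}[Proof of Lemma~\ref{le:rotate}]
Add $3(t_*+1)$ coordinates to both spaces, and replace $A,H_t,\hat x_t$ by $A\oplus I$, $H_t\oplus I$, $\hat x_t\oplus0$. Let $\mathcal J_t$ be the span of the first $3(t+1)$ new coordinates, with $\mathcal J_{-1}=\{0\}$. For orthogonal matrices $U,\tilde U$, the problem with data
\[
\tilde UAU^T,\qquad UH_tU^T,\qquad U\hat x_t
\]
is admissible. Fix a running method. We claim that, for each $t\le t_*$, one can choose $U,\tilde U$ with the following property. At every step $s\le t$, the estimate and the two primal queries lie in $U(\Xc_s\oplus\mathcal J_s)$, and the dual query lies in $\tilde U(\Yc_s\oplus\mathcal J_s)$.

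The claim is vacuous for $t=-1$. Suppose that it holds for $t-1$. By the assumed inclusions, all queries and answers before step $t$ are unchanged by any modification of $U,\tilde U$ that preserves their restrictions to $\Xc_t\oplus\mathcal J_{t-1}$ and $\Yc_t\oplus\mathcal J_{t-1}$. The vectors chosen at step $t$ are therefore unchanged as well.

The components of the three primal vectors orthogonal to $U(\Xc_t\oplus\mathcal J_{t-1})$ span at most three dimensions. Modify $U$ on the orthogonal complement of $\Xc_t\oplus\mathcal J_{t-1}$ so that these components lie in the span of the images of the next three added coordinates. Modify $\tilde U$ in the same way for the dual query. This proves the claim.

At time $t_*$ the estimate lies in $U(\Xc_{t_*}\oplus\mathcal J_{t_*})$. Its distance from $U\hat x_{t_*}$ is at least $\operatorname{dist}(\hat x_{t_*},\Xc_{t_*})$.
\end{proof}

\end{document}
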